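\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\cA}{{\mathscr A}}
\newcommand{\cE}{{\mathscr E}}
\newcommand{\cL}{{\mathscr L}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\vb}{\vspace{3.2mm}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Reconstruction from a single clique count]{Reconstruction of a dynamic Erd\H{o}s-R\'enyi random graph\\ from a single clique count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a graph on $N$ vertices whose edges switch on and off, in continuous time, as independent alternating renewal processes. Only the running value of one subgraph count is recorded, and we ask how much of the graph this record really hides. For the number of $r$-cliques the answer changes abruptly between $r=4$ and $r=5$. If $r\ge5$, then with high probability a record of length $T$, where $\log^2N\ll T\le N^{1/2-\varepsilon}$, determines the entire evolving graph up to one relabeling of the vertices. Neither the initial graph nor the on- and off-time distributions need to be known. These distributions can therefore be estimated as accurately as if every edge were observed. From the number of edges, wedges, triangles or $4$-cliques the graph cannot be followed even approximately, and even when its initial state is given.
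\end{abstract}

\maketitle

\section{Introduction}

{\it Model.} Take $N$ vertices and the $n=\binom N2$ pairs that they form. In continuous time, each pair is alternately on (it is an edge) and off. The on-times are distributed as $X$ and the off-times as $Y$, both with finite mean. The $n$ pairs follow independent stationary alternating renewal processes. We write $\Gamma(t)$ for the set of pairs that are on at time $t$. For each $t$ this is an Erd\H{o}s-R\'enyi graph $G(N,\varrho)$, with
\[\varrho:=\frac{\EE\,X}{\EE\,X+\EE\,Y}.\]
This is the continuous-time version of the model of Mandjes and Wang \cite[Section 6]{MW}. We keep $X$ and $Y$ fixed and let $N\to\infty$; `whp' means with probability tending to $1$.

\vb

{\it Objective.} In \cite{MW} the distributions of $X$ and $Y$ are estimated from the number of edges, wedges or triangles. The premise is that such an aggregate gives no access to individual on- and off-times, so that one has to resort to its moments, and it is remarked that other subgraph counts can be treated in the same way. We examine the premise. Let $\Phi(\Gamma)$ be the number of copies of a fixed subgraph in $\Gamma$.
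\begin{center}
{\it Can $\{\Gamma(t)\}_{t\in[0,T]}$ be recovered from the record $\{\Phi(\Gamma(t))\}_{t\in[0,T]}$?}
\end{center}
Since $\Phi$ ignores labels, the most one can hope for is recovery up to a single permutation of the vertices, the same for all $t$. That would reveal every on- and off-time completed within $[0,T]$.

\vb

{\it Complications.} The size of a jump of the record says something about which pair has switched, but there are two obstacles to using this. First, different pairs can cause jumps of the same size. For $5$-cliques one expects about one switch in $\sqrt N$ to be ambiguous, while the number of switches is of order $nT$. Second, the table that translates jump sizes into pairs depends on the current graph, which is the object we are looking for. Initially there are $2^n$ candidates for it, and the table changes with every switch.

\vb

{\it Admissible distributions.} We impose no parametric form. Throughout we assume that
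\begin{itemize}
\item[(A)] $X$ and $Y$ have hazard rates that are bounded above by some $\lambda<\infty$, and bounded away from $0$ on compact subsets of $(0,\infty)$.
\end{itemize}
This covers exponential and lognormal distributions, and the Pareto-type distributions with tail $(1+x/C)^{-\alpha}$ for every $\alpha>1$. Non-exponential Weibull distributions have unbounded hazard rates and are not covered.

\vb

{\it Contributions.} We answer the question for all cliques, and for all counts worked out in \cite{MW}. For every fixed $r\ge5$, the number of $r$-cliques whp determines the whole trajectory exactly, up to relabeling, whenever $\log^2N\ll T\le N^{1/2-\varepsilon}$ (Proposition~\ref{P1}). As a result the distribution functions of $X$ and $Y$ can be estimated at the complete-data rate $\sqrt{nT}$, without a second moment assumption (Corollary~\ref{C1}). For edges, wedges, triangles and $4$-cliques, no estimator follows the graph with an average error of $o(n)$ pairs, even if it is given $\Gamma(0)$ (Proposition~\ref{P2}).

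The main new ingredient is a deterministic rigidity statement (Lemma~\ref{L2}): a typical graph is identified, in a stable way, by the jump sizes that its next {\it two} switches can produce.

\vb

{\it Literature.} The question connects two lines of work.
\begin{itemize}
\item[$\circ$] On the statistical side, the closest work is \cite{MW}. Its moment approach has been carried over to regime switching \cite{MW2} and to Chung-Lu graphs \cite{HMW}, and \cite{BMM} estimates graph dynamics from random walkers on the graph. These papers estimate parameters and leave the graph unobserved. We know of no earlier result that recovers the graph itself from the record of a fixed subgraph count.
\item[$\circ$] On the combinatorial side, scenery reconstruction \cite{MAT,GG} asks for an unknown function from its values along a random walk. Here the function is known and the walk is sought. In shotgun assembly \cite{MR} a static graph is rebuilt from local pieces; Gaudio and Mossel \cite{GM} use the subgraph on the common neighbors of an edge as its fingerprint. We see only one integer computed from that subgraph. Point probabilities of a single clique count are estimated in \cite{GK,BER,FKS}. We need a joint version for several overlapping counts, which we derive from the antichain argument of Fox, Kwan and Sauermann \cite{FKS} and the decoupling argument of Gilmer and Kopparty \cite{GK} and Berkowitz \cite{BER}.
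\end{itemize}
Three further classical ideas are used. The count of false branches in Subsection~\ref{SS:TRACK} is modeled on sequential decoding \cite{GAL}. The elimination of candidates scale by scale in Subsection~\ref{SS:LOCK} is modeled on Le Cam's testing argument \cite{LC}. The passage from pairs to vertices in Appendix~\ref{AppB} is that of Whitney's theorem on line graphs \cite{WHI}.

\vb

{\it Organization.} Section~\ref{PREL} collects the properties of the model that we need. Section~\ref{REC} defines the estimator and proves that it succeeds for $r\ge5$. Section~\ref{SMALL} treats the smaller subgraphs, and Section~\ref{DISC} discusses open directions. Two lemmas on static graphs are proved in the appendices.

\section{Preliminaries}\label{PREL}

We identify a graph with its set of edges, and write $\oplus$ for the symmetric difference. The {\it jump size} of a pair $e$ is
\[\Delta_\Gamma(e):=\Phi(\Gamma\oplus e)-\Phi(\Gamma).\]
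For a vertex set $U$, let $W_\Gamma(U)$ be the set of vertices adjacent to all of $U$. If $\Phi$ counts $r$-cliques, then $|\Delta_\Gamma(e)|$ is the number of $(r-2)$-cliques in $W_\Gamma(e)$, and the sign is determined by whether $e\in\Gamma$. We put $d(\Gamma,\Gamma'):=\min_\sigma|\Gamma\oplus\sigma\Gamma'|$, the minimum being over permutations of the vertices. The letters $c$ and $C$ denote positive constants, not depending on $N$, that may change from line to line. We always assume that $N$ is large.

The {\it switches} occur at times $\tau_1<\tau_2<\cdots$, and $\tau_0:=0$. Let $e_k$ be the pair that switches at $\tau_k$, let $\Gamma_k:=\Gamma(\tau_k)$, and let $K$ be the number of switches in $[0,T]$. The {\it age} of a pair is the time since its last switch. The {\it state} $\Sigma(t)$ consists of $\Gamma(t)$ and all ages, and ${\mathscr F}_k$ is the history of the state up to $\tau_k$.

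Every pair switches with intensity at most $\lambda$. By stationarity, for every function $\psi\ge0$,
\begin{equation}\label{comp}
\EE\sum_{k=1}^K\psi\big(\Sigma(\tau_k-),e_k\big)\le\lambda T\sum_e\EE\,\psi\big(\Sigma(0),e\big).
\end{equation}
The number of switches of one pair has mean $2T/(\EE X+\EE Y)$ and is dominated by a Poisson variable with mean $\lambda T$. Hence, by Chebyshev's inequality, for any $T=T_N\ge1$,
\begin{equation}\label{lln}
\frac{K}{nT}\to\frac{2}{\EE X+\EE Y}\quad\mbox{in probability.}
\end{equation}

In the rest of this section, in Section~\ref{REC} and in the appendices, $r\ge5$ and $\varepsilon\in(0,\frac1{10})$ are fixed, and $\Phi$ counts $r$-cliques.

\subsection{Generic graphs}
Define $\hat\varrho=\hat\varrho(\Gamma)\in[0,1]$ by $\Phi(\Gamma)=\binom Nr\hat\varrho^{\binom r2}$. We call $\Gamma$ {\it generic} if the following hold.
\begin{itemize}
\item[(G1)] For all disjoint vertex sets $U_1,U_0$ with $|U_1|+|U_0|\le r+22$, the number of other vertices adjacent to all of $U_1$ and to none of $U_0$ is within $N^{2/3}$ of $\hat\varrho^{|U_1|}(1-\hat\varrho)^{|U_0|}N$.
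\item[(G2)] For every set $S$ of at most $10$ pairs and every vertex $v$, there are at most $N^{(1+\varepsilon)/2}$ choices of $(e,e')$ with $v\in e$, $e'\neq e$ and $\Delta_\Gamma(e)=\Delta_{\Gamma\oplus S}(e')$.
\item[(G3)] The function $\Delta_\Gamma$ takes no value more than $10$ times.
\end{itemize}
This notion does not refer to $X$ or $Y$. A generic graph is {\it typical} if moreover $|\hat\varrho-\varrho|\le N^{-1/2}$. The next lemma is proved in Appendix~\ref{AppA}.

\begin{lemma}\label{L1}
The graph $G(N,\varrho)$ is typical with probability at least $1-N^{-3+o(1)}$.
\end{lemma}

Let $\Gamma$ be typical. Choosing vertices one at a time and using (G1), we see that
\begin{equation}\label{ext}
W_\Gamma(U)\mbox{ contains at least $cN^{r-|U|}$ cliques of size $r-|U|$, whenever $|U|\le4$.}
\end{equation}
In particular no jump size is $0$. Moreover, for disjoint pairs $e$ and $f$,
\begin{equation}\label{int}
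\Delta_{\Gamma\oplus e}(f)\ne\Delta_\Gamma(f)\quad\Longleftrightarrow\quad f\subseteq W_\Gamma(e).
\end{equation}
Indeed, the right-hand side is equivalent to $e\subseteq W_\Gamma(f)$. If it holds, then switching $e$ changes $|\Delta_\Gamma(f)|$ by the number of $(r-4)$-cliques in $W_\Gamma(e\cup f)$. Otherwise the graph on $W_\Gamma(f)$ is unaffected.

\subsection{Two switches identify the graph}
Given $\Gamma$ and $\Gamma'$, we call $(e,f)$, with $e\ne f$, a {\it witness} if there is no $(e',f')$ such that
\[\Delta_{\Gamma'}(e')=\Delta_\Gamma(e)\quad\mbox{and}\quad\Delta_{\Gamma'\oplus e'}(f')=\Delta_{\Gamma\oplus e}(f).\]
In words, switching $e$ and then $f$ in $\Gamma$ produces two jumps that $\Gamma'$ cannot imitate. By \eqref{int}, two jumps carry information on which pairs are completely joined to each other. Appendix~\ref{AppB} turns this into the following bound.

\begin{lemma}\label{L2}
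There are $\kappa,c>0$ with the following property. Let $\Gamma$ and $\Gamma'$ be typical, and let $\cA$ be a set of pairs that omits at most $\kappa N$ pairs at each vertex. Then $\cA\times\cA$ contains at least $c\,n\,d(\Gamma,\Gamma')$ witnesses.
\end{lemma}

\subsection{The next switches}
Fix $\kappa$ as in Lemma~\ref{L2}, decreased if necessary so that $\kappa\le\frac12\varrho^4(1-\varrho)^{36}$. Choose $0<a_1<a_2$ such that the stationary age lies in $[a_1,a_2]$ with probability at least $1-\kappa/2$. A pair is {\it active} if its age lies in $[a_1,a_2]$. The index $k$ is {\it good} if $\Gamma_k$ is typical and, at time $\tau_k$, each vertex lies in at most $\kappa N$ inactive pairs.

\begin{lemma}\label{L3}
{\rm (i)} If $T\le N^{1/2}$, then whp all indices $0,\ldots,K$ are good.

{\rm (ii)} If $k$ is good, then $\PP(e_{k+1}=e\,|\,{\mathscr F}_k)\le C/n$ for every $e$, and
\[\PP(e_{k+1}=e,\,e_{k+2}=f\,|\,{\mathscr F}_k)\ge c/n^2\]
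for all distinct active $e,f$. In particular $\PP(e_{k+1}=e\,|\,{\mathscr F}_k)\ge c/n$ for active $e$.
\end{lemma}

\begin{proof}
(i) Call a state bad if its graph is not typical, or if some vertex lies in more than $\kappa N-1$ inactive pairs. By Lemma~\ref{L1} and Chernoff's bound, $\Sigma(0)$ is bad with probability at most $N^{-3+o(1)}$. As $nT\le N^{5/2}$, it follows from \eqref{comp} that whp the state is not bad at time $0$, at time $T$, or just before any switch in $[0,T]$. Every $\Gamma_k$ occurs in one of these states, and a switch resets only one age.

(ii) Let $\lambda_0>0$ be a lower bound for both hazard rates on $[a_1,a_2+1]$. At least $n/2$ pairs are active, so
\[\PP(e_{k+1}=e\,|\,{\mathscr F}_k)\le\int_0^1\lambda\exp(-\lambda_0nt/2)\,{\rm d}t+\exp(-\lambda_0n/2)\le C/n.\]
The total intensity is at most $\lambda n$. Hence the probability that the next switches are $e$ and $f$, each after a waiting time of at most $1/n$, is at least $(\lambda_0\exp(-\lambda)/n)^2$.
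\end{proof}

\section{Reconstruction from clique counts}\label{REC}

We first explain informally where the threshold comes from. The number of common neighbors of a pair fluctuates on the scale $N^{1/2}$, and each common neighbor contributes about $N^{r-3}$ cliques. The jump sizes are thus spread over about $N^{r-5/2}$ values. There are about $N^2$ pairs, so a given jump size is shared with about $N^{9/2-r}$ other pairs. False explanations of the record should therefore multiply if $r\le4$, and die out if $r\ge5$.

\subsection{Estimator}
A {\it path} is a sequence of graphs $(\Gamma'_k)$, indexed by an interval of integers, in which $\Gamma'_{k}=\Gamma'_{k-1}\oplus e'_k$ for a single pair $e_k'$. It is {\it consistent} if $\Phi(\Gamma'_k)=\Phi(\Gamma_k)$ for all its indices. For a consistent path on $\{0,\ldots,K\}$, the index $k$ is {\it forced} if every consistent path on $\{0,\ldots,k\}$ that starts in $\Gamma'_0$ ends in $\Gamma'_k$. A consistent path on $\{0,\ldots,K\}$ is {\it regular} if
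\begin{itemize}
\item[$\circ$] all its graphs are generic, and
\item[$\circ$] among any $n$ consecutive indices at least $3n/4$ are forced.
\end{itemize}
All these properties are preserved when the path is relabeled.

The estimator treats the jumps of the record as the switches. It selects any regular path, and lets $\hat\Gamma(t)$ run through this path at the observed jump times. If there is no regular path, the output is arbitrary. Apart from the record, it uses only $N$, $r$ and $\varepsilon$.

\begin{proposition}\label{P1}
Let $\Phi$ count $r$-cliques, with $r\ge5$, and assume {\rm (A)}. Suppose that $T/\log^2N\to\infty$ and $T\le N^{1/2-\varepsilon}$. Then whp there is a permutation $\sigma$ of the vertices such that
\[\hat\Gamma(t)=\sigma\Gamma(t)\quad\mbox{for all }t\in[0,T].\]
\end{proposition}

By Lemma~\ref{L3}(i) and \eqref{ext}, whp every switch is visible as a jump. It remains to show that the true path is regular, and that every regular path is a relabeling of it. In the next two subsections $T$ is as in Proposition~\ref{P1}, and $K_+$ is a deterministic integer of order $nT$ such that whp $K\le K_+$; see \eqref{lln}.

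\subsection{Following a known graph}\label{SS:TRACK}

\begin{lemma}\label{L4}
Whp the following claims hold.
\begin{itemize}
\item[(i)] A consistent path on $\{0,\ldots,K\}$ that agrees with $(\Gamma_k)$ at one index agrees with it at all indices.
\item[(ii)] The path $(\Gamma_k)_{k=0}^K$ is regular.
\end{itemize}
\end{lemma}

\begin{proof}
A {\it detour} from $j$, of length $i\ge1$, is a consistent path on $\{j,\ldots,j+i\}$ with $\Gamma'_j=\Gamma_j$ and $\Gamma'_k\ne\Gamma_k$ for $j<k\le j+i$. An {\it error} is a switch with $e'_k\ne e_k$. The first switch of a detour is an error.

\medskip

{\it Step 1: one more switch.} Let $k$ be good, and consider a detour with at most five errors that ends at $k$ in $\Gamma_k\oplus S$. Then $1\le|S|\le10$. We make three observations, all conditional on ${\mathscr F}_k$.
\begin{itemize}
\item[$\circ$] By (G2) and Lemma~\ref{L3}(ii), the expected number of consistent extensions by an error is at most $q:=CN^{-(1-\varepsilon)/2}$. Taking $S=\emptyset$, the same bound holds for the expected number of detours of length $1$ from $k$.
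\item[$\circ$] An extension can rejoin the true path only if $e_{k+1}\in S$. This has probability at most $C/n$.
\item[$\circ$] The extension without error is consistent with probability at most $1-c$. To see this, let $U$ be the set of vertices covered by $S$, and fix $g\in S$. Let $e$ consist of two vertices outside $U$ whose neighborhoods in $U$ both equal $g$. Then $W_{\Gamma_k}(e)\cap U=g$, so that $\Delta_{\Gamma_k\oplus S}(e)=\Delta_{\Gamma_k\oplus g}(e)\ne\Delta_{\Gamma_k}(e)$ by \eqref{int}. By (G1) there are at least $(\varrho^4(1-\varrho)^{36}-o(1))n$ such $e$. At least $cn$ of them are active, by the choice of $\kappa$, and Lemma~\ref{L3}(ii) applies.
\end{itemize}

{\it Step 2: counting detours.} We count a path only if all its indices, except possibly the last, are good. Fixing the positions of the errors and iterating Step 1, the expected number of detours from $j$ with length $i$ and with $\ell\le5$ errors is at most
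\[\binom{i-1}{\ell-1}q^\ell(1-c)^{i-\ell}.\]
The sum of this bound over $i$ is $(q/c)^\ell$. Put $L:=\lceil\log^2N\rceil$ and sum over $j\le K_+$. The probability that some detour can be extended by a sixth error is $O(K_+q^6)=O(N^{-1/2+2\varepsilon})$. The probability that some detour with at most five errors has length $L$ is $O(K_+L^4(1-c)^L)$. The probability that some such detour can rejoin the true path is $O(K_+q/n)=O(N^{-\varepsilon/2})$. With Lemma~\ref{L3}(i) we conclude that whp
\begin{equation}\label{short}
\mbox{within $\{0,\ldots,K\}$, all detours are shorter than $L$, and none rejoins the true path.}
\end{equation}

{\it Step 3: proof of (i).} Call switch $k+1$ {\it ambiguous} if $\Delta_{\Gamma_k}(e')=\Delta_{\Gamma_k}(e_{k+1})$ for some $e'\neq e_{k+1}$. Every detour begins with an ambiguous switch. Let $\theta:=(\log^3N)/n$. By (G2), and \eqref{comp} for an interval of length $\theta$, the expected number of ambiguous switches out of generic graphs during $[T-\theta,T]$ is at most $\lambda\theta N^{(3+\varepsilon)/2}=o(1)$. The pairs switch during this interval independently, each with probability at least $c\theta$, so whp it contains at least $L$ switches. Hence whp none of the last $L$ switches is ambiguous, and by \eqref{short} no detour reaches the index $K$.

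A consistent path that leaves the true path can thus neither return to it nor continue until $K$. So agreement at one index implies agreement at all later indices. A stationary alternating renewal process is reversible, so $(\Gamma_K,\ldots,\Gamma_0)$ has the same law as $(\Gamma_0,\ldots,\Gamma_K)$. This gives the claim for earlier indices.

\medskip

{\it Step 4: proof of (ii).} Among $n$ given consecutive switches, the number of ambiguous switches out of good indices is dominated by a ${\rm Bin}(n,q)$ variable. By Chernoff's bound, whp any $n$ consecutive switches in $[0,T]$ include at most $2qn$ ambiguous ones. By \eqref{short}, an index is forced unless one of the $L$ switches leading up to it is ambiguous. Among $n$ consecutive indices at most $4qnL=o(n)$ are therefore not forced. All $\Gamma_k$ are generic by Lemma~\ref{L3}(i).
\end{proof}

\subsection{Finding the graph}\label{SS:LOCK}
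A candidate at distance $D$ from the true graph is refuted by the next two switches with probability at least $cD/n$, and there are at most $n^D$ such candidates up to relabeling. About $n\log N$ switches should thus halve the distance, whatever the value of $D$. We now make this precise.

\begin{proof}[Proof of Proposition~\ref{P1}]
Fix $j\le K_+$ and a non-empty set $S$ of pairs. For $k\ge j$, let $\cL_k$ be the set of end points of the consistent paths on $\{j,\ldots,k\}$ that start in $\Gamma_j\oplus S$. This set is ${\mathscr F}_k$-measurable. Call $k\ge j$ a {\it trial} for $(j,S)$ if $k$ is even and good, and $\cL_k$ consists of a single generic graph $\Gamma'$ with $d(\Gamma_k,\Gamma')>|S|/2$.

At a trial $\Phi(\Gamma')=\Phi(\Gamma_k)$, so $\Gamma'$ is typical. Apply Lemma~\ref{L2} with $\cA$ the set of active pairs, and then Lemma~\ref{L3}(ii). Given ${\mathscr F}_k$, with probability at least $c|S|/n$ the switches $(e_{k+1},e_{k+2})$ form a witness. In that case $\cL_{k+2}$ is empty, and there are no further trials. Hence more than $m$ trials occur with probability at most $\exp(-c|S|m/n)$. Take $m:=C_0\,n\lceil\log N\rceil$, with $C_0$ a large integer. The probability that some $(j,S)$ has more than $m$ trials is at most
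\[(K_++1)\sum_{D\ge1}n^D\,N^{-cC_0D}=o(1).\]

Assume from now on that no $(j,S)$ has more than $m$ trials, that $cnT\le K\le K_+$, and that the conclusions of Lemmas~\ref{L3}(i) and~\ref{L4} hold. Let $(\Gamma'_k)$ be any regular path, and put $D_k:=d(\Gamma_k,\Gamma'_k)$. We claim that
\begin{equation}\label{half}
\mbox{if $D_j\ge1$ and $j+6m\le K$, then $D_k\le D_j/2$ for some $k\in\{j,\ldots,j+6m\}$.}
\end{equation}
Relabel the path so that $\Gamma'_j=\Gamma_j\oplus S$ with $|S|=D_j$. If $k\ge j$ is forced, then $\cL_k=\{\Gamma'_k\}$, because every consistent path from $\Gamma'_j$ can be appended to $\Gamma'_0,\ldots,\Gamma'_j$. Among $n$ consecutive indices at least $n/5$ are both even and forced, so the range in \eqref{half} contains more than $m$ such indices. If \eqref{half} failed, all of them would be trials for $(j,S)$. This proves the claim.

Start at $j=0$ and apply \eqref{half} at most $\log_2n+1$ times. This takes $O(n\log^2N)=o(K)$ switches, and produces an index $k$ with $D_k=0$. After a relabeling $\Gamma'_k=\Gamma_k$, and by Lemma~\ref{L4}(i) the two paths then coincide. A regular path exists by Lemma~\ref{L4}(ii).
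\end{proof}

\subsection{Estimating the on- and off-time distributions}
The law of the dynamic graph is invariant under relabeling. If we apply an independent uniform permutation to $\hat\Gamma(\cdot)$, we therefore obtain a process within total variation distance $o(1)$ of $\Gamma(\cdot)$. Any procedure for $X$ and $Y$ that is designed for complete data can thus be run on the record, with the same limit law.

As an example, let $F(x):=\PP(X\le x)$. Consider the on-periods of $\hat\Gamma(\cdot)$ that begin in $(0,T-x]$, and let $\hat F(x)$ be the fraction of them that have length at most $x$.

\begin{corollary}\label{C1}
Under the conditions of Proposition~\ref{P1}, for every $x>0$,
\[\sqrt{nT}\,\big(\hat F(x)-F(x)\big)\overset{\rm d}{\to}{\mathscr N}\big(0,\,(\EE X+\EE Y)\,F(x)(1-F(x))\big).\]
The analogous statement holds for the off-times.
\end{corollary}

\begin{proof}
By Proposition~\ref{P1} we may replace $\hat\Gamma$ by $\Gamma$. List the on-periods in question pair by pair, in chronological order. Whether a period is listed is decided before its length is revealed, so the listed lengths form an initial segment of a sequence of independent copies of $X$. As in \eqref{lln}, their number divided by $nT$ tends in probability to $1/(\EE X+\EE Y)$. The claim follows from Anscombe's central limit theorem for randomly indexed sums.
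\end{proof}

\begin{remark}
The lower bound on $T$ is optimal up to a power of $\log N$. Let $X$ and $Y$ be standard exponential. Then $\Gamma(0)$ is uniform on $2^n$ graphs, and the switch times are independent of $\Gamma(0)$ and of the $e_k$. The values in the record form one of at most $N^{r(K+1)}$ sequences. Given the switch times, any estimator therefore succeeds with probability at most $N!\,N^{r(K+1)}2^{-n}$. Hence reconstruction fails if $T=o(1/\log N)$. \hfill$\Diamond$
\end{remark}

\section{Below five vertices: other subgraph counts}\label{SMALL}

In this section $\Phi$ counts edges, wedges (paths with two edges, not necessarily induced), triangles or $4$-cliques. We give the estimator more information than before, and ask much less of it.

\begin{proposition}\label{P2}
Let $\Phi$ be one of these four counts, assume {\rm (A)}, and let $T=T_N\ge1$ be arbitrary. Let $\hat\Gamma_0,\ldots,\hat\Gamma_{K-1}$ be any graphs computed from $\Gamma(0)$, the switch times and the record. Then, for every $\delta=\delta_N\to0$,
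\[\PP\left(\min_\sigma\sum_{k=0}^{K-1}\big|\sigma\hat\Gamma_k\oplus\Gamma_k\big|\le\delta nK\right)\to0.\]
\end{proposition}

\begin{proof}
{\it Step 1: the spread of the jump sizes.} Put $b:=1$ for edges, $b:=N^{1/2}$ for wedges and triangles, and $b:=N^{3/2}$ for $4$-cliques. In all cases $b=o(n)$. Let $M_\Gamma(y)$ be the number of pairs with jump size $y$. We claim that there is an integer $\bar y$ such that, for $\Gamma\sim G(N,\varrho)$ and every $e$,
\begin{equation}\label{spread}
\EE\,\big||\Delta_\Gamma(e)|-\bar y\big|\le Cb,\qquad\EE\,M_\Gamma(\Delta_\Gamma(e))\le Cn/b.
\end{equation}
For edges this is trivial. For wedges and triangles, $|\Delta_\Gamma(e)|$ is ${\rm Bin}(2N-4,\varrho)$ and ${\rm Bin}(N-2,\varrho^2)$, respectively. If $e'$ is disjoint from $e$, then, given the graph on $e\cup e'$, the two absolute jump sizes are independent shifted binomials. They coincide with probability $O(N^{-1/2})$. There are only $O(N)$ other $e'$, and \eqref{spread} follows.

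For $4$-cliques, $|\Delta_\Gamma(e)|$ is the number of edges in $W_\Gamma(e)$. Its variance is $O(N^3)$ by the Efron-Stein inequality, which gives the first bound. Let $e'\ne e$, and condition on all pairs that meet $U:=e\cup e'$. Put $W:=W_\Gamma(e)\setminus U$, $W':=W_\Gamma(e')\setminus U$ and $J:=|W|-|W'|$. Then
\[|\Delta_\Gamma(e)|-|\Delta_\Gamma(e')|=\xi-\xi'+O(N).\]
Here the last term is fixed by the conditioning, $\xi$ counts the edges inside $W$ but not inside $W'$, and $\xi'$ is defined symmetrically. Outside an exponentially unlikely event, $\xi$ and $\xi'$ are independent binomials with order $N^2$ trials, and their means differ by at least $c|J|N$. If $|J|$ exceeds a large constant, equal jump sizes require one of the two to be at least $c|J|N$ from its mean, and the other to take a prescribed value. By Chebyshev's inequality and the bound $C/N$ on the point probabilities, the conditional probability of equal jump sizes is at most $C/(N(1+J^2))$, for every $J$. The variable $J$ is a sum of at least $N-4$ non-degenerate i.i.d.\ terms, so its point probabilities are $O(N^{-1/2})$. Summing over $J$ gives $O(N^{-3/2})$, which proves \eqref{spread}.

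\medskip

{\it Step 2: a change of measure.} Define
\[D:=20\,\delta n,\qquad\beta:=\frac bn+2\sqrt{\frac{D+2}n},\qquad L:=\beta^{-1/12},\]
so that $\beta\to0$ and $L\to\infty$. Let $y_k:=\Delta_{\Gamma_{k-1}}(e_k)$ and $u_k:=\max\{1,\,b\,M_{\Gamma_{k-1}}(y_k)/n\}$. By \eqref{comp}, \eqref{lln}, \eqref{spread} and Markov's inequality, the event
\[{\mathscr T}:=\left\{K\ge cnT,\quad\sum_{k=1}^Ku_k\le LK,\quad\sum_{k=1}^K\big||y_k|-\bar y\big|\le LbK\right\}\]
holds whp. On ${\mathscr T}$ we have $\prod_ku_k\le L^K$. Given $K$, the vector $(y_k)$ then lies in a fixed set ${\mathscr Y}$ of size at most $4^K\binom{\lfloor LbK\rfloor+K}{K}\le(CLb)^K$.

Let $\QQ$ be the law under which $\Gamma(0)\sim G(N,\varrho)$ and the pairs switch according to independent Poisson processes of rate $\lambda$. Given the initial state, the density of the switch times and switching pairs is at most $\lambda^K$ under $\PP$, and equals $\lambda^K\exp(-\lambda nT)$ under $\QQ$. Hence $\PP\le\exp(\lambda nT)\,\QQ$ for events concerning $\{\Gamma(t)\}_{t\le T}$.

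Now fix $\sigma$, and work under $\QQ$ conditionally on $\Gamma(0)$ and the switch times, with $K\ge cnT$. The $e_k$ are then independent and uniform. Let ${\mathscr S}$ be the event that ${\mathscr T}$ holds and that the sum in the proposition, for this $\sigma$, is at most $\delta nK$. Let primes refer to an independent copy of $(e_k)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\QQ({\mathscr S})^2\le|{\mathscr Y}|\cdot\QQ\big({\mathscr S}\cap{\mathscr S}'\cap\{y_k=y'_k\mbox{ for all }k\}\big).
\end{equation}

{\it Step 3: two paths with the same record rarely stay close.} Put $S_k:=\Gamma_k\oplus\Gamma'_k$. The size $|S_k|$ starts at $0$ and moves by $0$ or $\pm2$. On the event in \eqref{cs} both copies have the same estimator, so $\sum_{k<K}|S_k|\le2\delta nK$. Hence $|S_{k-1}|\le D$ for at least $9K/10$ of the switches $k$.

Call switch $k$ {\it special} if $|S_k|\le|S_{k-1}|\le D+2$. Let $D'$ be the least even integer exceeding $D$. The sequence $\min\{|S_k|,D'\}$ rises by $2$ at each non-special switch with $|S_{k-1}|\le D$, and it falls only at special switches. The number $s$ of special switches thus satisfies $2(9K/10-s)-2s\le D+2$. As $D=o(K)$, we get $s\ge K/3$. At a special switch, either $e_k=e'_k$, or $e_k\in S_{k-1}$, or $e'_k\in S_{k-1}$.

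Let $\omega_k:=\one\{y_k=y'_k\}/\sqrt{u_ku'_k}$. Condition on the first $k-1$ switches of both copies, and write $M$ and $M'$ for $M_{\Gamma_{k-1}}$ and $M_{\Gamma'_{k-1}}$. Both functions sum to $n$, so
\[\EE_\QQ\,\omega_k\le\frac1{bn}\sum_y\sqrt{M(y)M'(y)}\le\frac1b.\]
Let $M_S(y)\le M(y)$ count only the pairs in $S_{k-1}$. In the same way,
\[\EE_\QQ\big[\omega_k;\,e_k\in S_{k-1}\big]\le\frac1{bn}\sum_y\sqrt{M_S(y)M'(y)}\le\frac1b\sqrt{\frac{|S_{k-1}|}n},\]
and likewise for $e'_k$. Finally $\EE_\QQ[\omega_k;\,e_k=e'_k]\le1/n$. Together these give $\EE_\QQ[\omega_k;\,k\mbox{ special}]\le\beta/b$.

On the event in \eqref{cs} we have $\prod_k\omega_k\ge L^{-K}$. Summing over the at most $2^K$ possible sets of special switches, this event has probability at most $(2L\beta^{1/3}/b)^K$. Therefore
\[\QQ({\mathscr S})\le\big(CL^2\beta^{1/3}\big)^{K/2}=\big(C\beta^{1/6}\big)^{K/2}.\]
Summing over $\sigma$ and returning to $\PP$, the probability in the proposition is at most
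\[\PP({\mathscr T}^{\rm c})+N!\,\exp(\lambda nT)\,\big(C\beta^{1/6}\big)^{cnT/2}\to0.\qedhere\]
\end{proof}

\section{Discussion and concluding remarks}\label{DISC}

Counts that look alike to the method of moments can differ completely in what they reveal. The number of $4$-cliques hides the graph, and the number of $5$-cliques hides only the labels. We close with three directions that we have not resolved.

\medskip

(i)~{\it Coarser observations.} Proposition~\ref{P1} uses the exact count after every switch. The sequence of graphs is still recovered if the count is inspected at the epochs of a Poisson process, as in \cite[Section 6]{MW}, with rate $\xi\gg n^2T$. The reason is that two switches then fall between consecutive inspections with probability $O(n^2T/\xi)$. Our results do not extend to a fixed inspection rate or to the discrete-time model of \cite{MW}, where an observation carries $O(\log N)$ bits while a positive fraction of the pairs switches. With $m$ switches per observation, the informal calculation of Section~\ref{REC} suggests the condition $r-5/2>2m$.

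\medskip

(ii)~{\it Other subgraphs.} Our proof uses that the jump size of $e$ depends only on the common neighborhood of $e$, which is special to cliques. We conjecture that Proposition~\ref{P1} holds for every connected subgraph with at least five vertices that is not a star. For a star, the absolute jump size depends on two degrees only.

\medskip

(iii)~{\it Computation.} If $\Gamma(0)$ is known, one can maintain the end points of all consistent paths. By the proof of Lemma~\ref{L4}, whp these stay within $10$ pairs of the true graph, so that the trajectory is found in polynomial time. Without $\Gamma(0)$ our estimator is an exhaustive search. We do not know whether a polynomial-time method exists.

\appendix

\section{Coinciding jump sizes}\label{AppA}

In this appendix we prove Lemma~\ref{L1}. Put $s:=r-2\ge3$. An event is {\it negligible} if its probability decays faster than every power of $N$.

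\medskip

{\it Step 1: one weighted clique count.} Let $\Lambda\sim G(m,\varrho)$, and let
\[Q:=\sum_{|A|\le s}w_A\,\one\{A\mbox{ is a clique of }\Lambda\},\]
where $A$ runs over vertex sets, the $w_A$ are non-negative integers, and $w_A=1$ if $|A|=s$. We show that, uniformly in the weights,
\begin{equation}\label{point}
\max_x\PP(Q=x)\le Cm^{-2}\log m.
\end{equation}

We first consider intervals, following \cite{FKS}. With probability $1-O(\exp(-cm))$ the graph $\Lambda$ is {\it rich}, in the sense that every pair has at least $cm$ cliques of size $s-2$ in its common neighborhood. The function $Q$ is increasing, and adding an edge to a rich graph raises it by at least $cm$. If $I$ is an interval shorter than $cm$, then the rich graphs with $Q\in I$ therefore form an antichain. The LYM inequality \cite{LUB} states that the fractions that an antichain occupies of the levels of the Boolean lattice sum to at most $1$. The probability of an antichain is thus at most the largest point probability of ${\rm Bin}(\binom m2,\varrho)$, and
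\begin{equation}\label{interval}
\PP(Q\in I)\le C/m.
\end{equation}

Next we bound the characteristic function by decoupling, following \cite{GK,BER}. Split the vertices into two halves $V_1$ and $V_2$, and put $p:=s-2$. With probability $1-O(\exp(-cm))$ the graph on $V_1$ has a clique $\{v_1,\ldots,v_p\}$, which we select by looking at that graph only. Let $Z_0$ record the pairs inside $V_2$, and $Z_j$ the pairs between $v_j$ and $V_2$. Condition on all other pairs. Let $Z_j^0$ and $Z_j^1$ be independent copies of $Z_j$. Applying the Cauchy-Schwarz inequality once for each $j=1,\ldots,p$ gives
\[\big|\EE\exp({\rm i}tQ)\big|^{2^p}\le\EE\exp({\rm i}t\tilde Q),\qquad\tilde Q:=\sum_{\omega\in\{0,1\}^p}(-1)^{\omega_1+\cdots+\omega_p}\,Q(Z_0,Z_1^{\omega_1},\ldots,Z_p^{\omega_p}).\]
A set $A$ cancels from $\tilde Q$ unless it contains all $v_j$. It then involves $Z_0$ only if $A=\{v_1,\ldots,v_p,x,y\}$ with $x,y\in V_2$, in which case $w_A=1$. So $\tilde Q$ is affine in $Z_0$, and the coefficient of the pair $\{x,y\}$ is
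\[\prod_{j=1}^p\big(Z_j^0(x)Z_j^0(y)-Z_j^1(x)Z_j^1(y)\big).\]
With probability $1-O(\exp(-cm))$, at least $cm$ vertices $x$ have $Z^0_j(x)=1$ and $Z^1_j(x)=0$ for all $j$. Then at least $cm^2$ coefficients equal $1$. Since $|1-\varrho+\varrho\exp({\rm i}t)|\le\exp(-ct^2)$ for $|t|\le\pi$, averaging over $Z_0$ and removing the conditioning yields
\begin{equation}\label{cf}
\big|\EE\exp({\rm i}tQ)\big|\le\exp(-cm^2t^2)+C\exp(-cm),\qquad|t|\le\pi.
\end{equation}

Let $\theta:=(\log m)/m$. Let $\chi$ equal $1$ on $[-\theta,\theta]$, vanish outside $[-2\theta,2\theta]$, and be linear in between. Then
\[H(y):=\frac1{2\pi}\int\chi(t)\exp({\rm i}ty)\,{\rm d}t=\frac{\cos\theta y-\cos2\theta y}{\pi\theta y^2},\qquad|H(y)|\le\frac{C\theta}{1+\theta^2y^2}.\]
By Fourier inversion and \eqref{cf}, $\PP(Q=x)=\EE\,H(Q-x)+O(\exp(-c\log^2m))$. Partitioning the line into intervals of length $1/\theta$ and using \eqref{interval} gives $\EE|H(Q-x)|\le C\theta/m$. This proves \eqref{point}.

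\medskip

{\it Step 2: several coincidences.} Let $\Gamma\sim G(N,\varrho)$, and fix $j$. For $i=1,\ldots,j$, let $f_i\ne f'_i$ be pairs, and let $S_i,S'_i$ be sets of at most $10$ pairs. Regard the distinct pairs among the $f_i,f'_i$ as {\it nodes}, and each $i$ as a {\it link} between two nodes. We show that, if the links form a forest, then
\begin{equation}\label{forest}
\PP\big(\Delta_{\Gamma\oplus S_i}(f_i)=\Delta_{\Gamma\oplus S'_i}(f'_i)\mbox{ for }i=1,\ldots,j\big)\le N^{-5j/2+o(1)},
\end{equation}
uniformly in all choices.

Let $a$ be the number of nodes, and let $U$ be the set of all vertices covered by the nodes, the $S_i$ and the $S'_i$. Its size is bounded. For a node $f$, let $P_f$ be the set of vertices outside $U$ whose neighborhood in $U$ is exactly $f$, and define $P_\emptyset$ likewise. Outside a negligible event all these sets have size at least $cN$, and every $|W_\Gamma(f)|$ is within $\sqrt N\log N$ of $\varrho^2N$.

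Given $W_\Gamma(f)$, the bounded differences inequality shows that, outside a negligible event, $|\Delta_\Gamma(f)|$ is within $N^{s-1}\log N$ of $\binom{|W_\Gamma(f)|}s\varrho^{\binom s2}$. Switching one pair changes $|\Delta_\Gamma(f)|$ by at most $N^{s-1}$. Also $\binom{m+1}s-\binom ms\ge cN^{s-1}$ for $m\ge\varrho^2N/2$. Up to a negligible event, the event in \eqref{forest} therefore implies
\begin{equation}\label{coarse}
\big||W_\Gamma(f_i)|-|W_\Gamma(f'_i)|\big|\le C\log N,\qquad i=1,\ldots,j.
\end{equation}

Condition on the graph on $U$, on the union of $P_\emptyset$ and all $P_f$, and on the neighborhoods in $U$ of the vertices outside this union. This fixes every $|W_\Gamma(f)|-|P_f|$. The sizes of the $a+1$ sets are then multinomial, with at least $cN$ trials and with cell probabilities bounded below. So the vector $(|W_\Gamma(f)|)_f$ has point probabilities $O(N^{-a/2})$. The forest has $a-j$ components, so at most $(C\sqrt N\log N)^{a-j}(C\log N)^j$ vectors in the above range satisfy \eqref{coarse}. Hence \eqref{coarse} has probability at most $N^{-j/2+o(1)}$.

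Now condition instead on the pairs that meet $U$, which determine the $P_f$ and the event \eqref{coarse}, and on all further pairs that do not lie inside one of the $P_f$, $f$ a node. For each $S$ among the $S_i,S_i'$, the set $W_{\Gamma\oplus S}(f)$ contains $P_f$ and is disjoint from $P_{f'}$ for every other node $f'$. Sort the $s$-cliques in this set by their intersection $A$ with $P_f$. This shows that $|\Delta_{\Gamma\oplus S}(f)|$ is a function of the graph on $P_f$ alone, of the form considered in Step 1. The graphs on the $P_f$ are independent. Reveal them one at a time, going outward from a root in each tree. Each link prescribes the jump size at its outer node, so by \eqref{point} it holds with conditional probability at most $CN^{-2}\log N$. Multiplying these $j$ factors by the probability of \eqref{coarse} proves \eqref{forest}.

\medskip

{\it Step 3: verification of {\rm (G1)--(G3)}.} By the bounded differences inequality, the event $|\hat\varrho-\varrho|>N^{-1/2}$ is negligible. By Chernoff's bound, so is the failure of (G1).

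For (G2), fix $S$ and $v$, and let $Z$ be the number of $(e,e')$ in question. For fixed $k$, expand $\EE Z^k$ as a sum over $k$-tuples of links. Suppose that a tuple has $a$ nodes and $\gamma$ components. Then $\gamma\le k$ and $a-\gamma\ge\gamma$. Every component has a node containing $v$, so there are $O(N^\gamma N^{2(a-\gamma)})$ such tuples. By \eqref{forest}, applied to a spanning forest, their total contribution is at most
\[N^{\gamma+2(a-\gamma)-5(a-\gamma)/2+o(1)}\le N^{\gamma/2+o(1)}\le N^{k/2+o(1)}.\]
Thus $\PP(Z>N^{(1+\varepsilon)/2})\le N^{-k\varepsilon/2+o(1)}$ for every $k$. There are polynomially many $(S,v)$, so the failure of (G2) is negligible.

Finally, link $11$ distinct pairs in a chain. By \eqref{forest}, (G3) fails with probability at most $n^{11}N^{-25+o(1)}=N^{-3+o(1)}$. \hfill$\Box$

\section{Counting witnesses}\label{AppB}

In this appendix we prove Lemma~\ref{L2}. Let $\eta>0$ be small in terms of $\varrho$ and $r$, and put $\kappa:=\eta/8$. The constants implicit in $O(\eta)$ do not depend on $\eta$. Let $w$ be the number of witnesses in $\cA\times\cA$. Since $d(\Gamma,\Gamma')\le n$, we may assume that $w\le\eta^3n^2$.

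\medskip

{\it Step 1: matching pairs.} Call $e\in\cA$ {\it heavy} if it is the first entry of more than $\eta n$ of these witnesses, and {\it light} otherwise. The number of heavy pairs is $h\le w/(\eta n)\le\eta^2n$. For light $e$, let ${\mathscr M}(e)$ be the set of $e'$ with $\Delta_{\Gamma'}(e')=\Delta_\Gamma(e)$, and let $U(e)$ be the set of vertices covered by ${\mathscr M}(e)$. The set ${\mathscr M}(e)$ is non-empty because $e$ is light. By (G3), $|{\mathscr M}(e)|\le10$ and $|U(e)|\le20$.

A pair is {\it repeated} in a graph if another pair has the same jump size there. By (G2) with $S=\emptyset$, in either graph each vertex lies in $o(N)$ repeated pairs. Let $\cE$ be the set of light $e$ that are not repeated in $\Gamma$ and for which ${\mathscr M}(e)$ has a single element, denoted by $\pi e$. The map $\pi$ is injective. Distinct pairs that are not repeated in $\Gamma$ have disjoint sets ${\mathscr M}(e)$, so only $o(n)$ light pairs are missing from $\cE$. Hence $|\cE|\ge(1-\eta)n$.

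Let $\mu$ be the uniform distribution on $\cE$. For a vertex set $U$ define
\[A_U:=\{f\in\cE:f\subseteq W_\Gamma(U)\},\qquad A'_U:=\{f\in\cE:\pi f\subseteq W_{\Gamma'}(U)\}.\]
Then $A_U=\bigcap_{v\in U}A_v$, and likewise for $A'_U$. By (G1), for $|U|\le22$,
\begin{equation}\label{mass}
\mu(A_U)=\varrho^{2|U|}+O(\eta),\qquad\mu(A'_U)=\varrho^{2|U|}+O(\eta).
\end{equation}

Let $e$ be light, and let $f\in A'_{U(e)}\setminus A_e$ be disjoint from $e$. By \eqref{int}, $\Delta_{\Gamma\oplus e}(f)=\Delta_\Gamma(f)=\Delta_{\Gamma'}(\pi f)$. If $(e,f)$ is not a witness, then $\Delta_{\Gamma'\oplus e'}(f')=\Delta_{\Gamma'}(\pi f)$ for some $e'\in{\mathscr M}(e)$ and some $f'$. Since $\pi f\subseteq W_{\Gamma'}(e')$, it follows from \eqref{int} that $f'\ne\pi f$. Property (G2) of $\Gamma'$, with $S=\{e'\}$, now gives the following.
\begin{itemize}
\item[($*$)] Let $e$ be light and let $v$ be a vertex. Among the $f\in A'_{U(e)}\setminus A_e$ with $f\cap e=\emptyset$ and $v\in\pi f$, all but $o(N)$ make $(e,f)$ a witness.
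\end{itemize}
Summing over $v$, and using that $e$ is light, we obtain
\begin{equation}\label{incl}
\mu\big(A'_{U(e)}\setminus A_e\big)=O(\eta)\quad\mbox{for every light }e.
\end{equation}
For $e\in\cE$ we have $U(e)=\pi e$, so \eqref{mass} strengthens this to
\begin{equation}\label{same}
\mu\big(A_e\oplus A'_{\pi e}\big)=O(\eta)\quad\mbox{for every }e\in\cE.
\end{equation}

{\it Step 2: matching vertices.} For $e,g\in\cE$, \eqref{mass} and \eqref{same} give $\varrho^{2|e\cup g|}=\varrho^{2|\pi e\cup\pi g|}+O(\eta)$. As $\eta$ is small, $e$ and $g$ intersect if and only if $\pi e$ and $\pi g$ do.

Let $V$ be the set of vertices that lie in at least $(1-\eta)N$ pairs of $\cE$, and let $B$ be its complement. Four or more pairwise intersecting pairs have a unique common vertex. For $v\in V$, the images of the pairs of $\cE$ at $v$ therefore share a vertex $\sigma(v)$. The map $\sigma$ is injective, because two vertices of $V$ lie in disjoint pairs of $\cE$, and these have disjoint images. Relabel $\Gamma'$ so that $\sigma(v)=v$ on $V$. Then $\pi e=e$ for every $e\in\cE$ inside $V$.

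For $v\in V$ and $f\in\cE$, summing over all pairs at $v$ gives
\[\sum_{e\ni v}\one_{A_e}(f)=\big(|W_\Gamma(f)|-1\big)\one_{A_v}(f),\qquad\sum_{e'\ni v}\one_{A'_{e'}}(f)=\big(|W_{\Gamma'}(\pi f)|-1\big)\one_{A'_v}(f).\]
Both factors in parentheses equal $(\varrho^2+o(1))N$. The map $\pi$ matches the terms of the two sums, apart from at most $\eta N$ terms of each. Taking the $L^1(\mu)$ norm of the difference and using \eqref{same}, we find
\begin{equation}\label{vert}
\mu(A_v\oplus A'_v)=O(\eta)\quad\mbox{for every }v\in V.
\end{equation}

{\it Step 3: few vertices are unmatched.} If a light pair $e$ meets $B$, then $U:=U(e)$ meets $B$ as well. Suppose otherwise. Then $\mu(A_U\setminus A_e)=O(\eta)$ by \eqref{incl} and \eqref{vert}. But $e\not\subseteq U$, so \eqref{mass} gives
\[\mu(A_U\setminus A_e)=\varrho^{2|U|}-\varrho^{2|U\cup e|}+O(\eta)\ge\varrho^{40}(1-\varrho^2)-O(\eta),\]
which is a contradiction for small $\eta$.

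By the definition of $B$, at least $|B|(\eta N-1)/2$ pairs outside $\cE$ meet $B$. At most $\kappa N|B|$ of them lie outside $\cA$, at most $h$ are heavy, and $o(N)|B|$ are repeated in $\Gamma$. Each remaining pair $e$ is light with $|{\mathscr M}(e)|\ge2$, so ${\mathscr M}(e)$ contains a repeated pair of $\Gamma'$ that meets $B$. These sets ${\mathscr M}(e)$ are disjoint, so only $o(N)|B|$ pairs remain. It follows that
\begin{equation}\label{B}
|B|\,N\le\frac{4h}\eta\le\frac{4w}{\eta^2n},\qquad\mbox{and in particular}\quad|B|\le2\eta N.
\end{equation}

{\it Step 4: edges of $\Gamma'$ that are missing from $\Gamma$.} Let $\{u,v\}\in\Gamma'\setminus\Gamma$ with $u,v\in V$. By (G1) there are $(\varrho^3+o(1))N^2$ ways to choose $x\in W_{\Gamma'}(\{v\})\setminus\{u\}$ and $y\in W_{\Gamma'}(\{u,x\})\setminus\{v\}$. For all but $O(\eta)N^2$ of them, $x,y\in V$ and both $e:=\{u,x\}$ and $f:=\{v,y\}$ lie in $\cE$. Then $e$ and $f$ are disjoint, $\pi e=e$, $\pi f=f$, and $f\in A'_e\setminus A_e$.

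By ($*$), applied for each $x$, at least $\varrho^3N^2/2$ of these choices are witnesses. A witness arises in this way from at most four pairs $\{u,v\}$. Adding the pairs that meet $B$, and using \eqref{B},
\begin{equation}\label{plus}
|\Gamma'\setminus\Gamma|\le\frac{8w}{\varrho^3N^2}+|B|\,N\le\frac{Cw}n.
\end{equation}

{\it Step 5: edges of $\Gamma$ that are missing from $\Gamma'$.} Let ${\mathscr R}$ be the set of $(e,R)$ such that $e\in\cE$ lies inside $V$ and $R$ is an $(r-2)$-clique of $\Gamma$ in $W_\Gamma(e)$. Define ${\mathscr R}'$ in the same way with $\Gamma'$. For such $e$ the jump sizes in the two graphs agree. Hence $|{\mathscr R}|=|{\mathscr R}'|$, and so
\[|{\mathscr R}\setminus{\mathscr R}'|=|{\mathscr R}'\setminus{\mathscr R}|.\]
If $(e,R)\in{\mathscr R}'\setminus{\mathscr R}$, then $e\cup R$ contains an edge of $\Gamma'\setminus\Gamma$. The right-hand side is thus at most $CN^{r-2}|\Gamma'\setminus\Gamma|$.

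Now let $g\in\Gamma\setminus\Gamma'$. At least $(\varrho^4-O(\eta))n$ pairs $e\in\cE$ inside $V$ satisfy $e\subseteq W_\Gamma(g)$. By \eqref{ext}, each of them gives at least $cN^{r-4}$ elements $(e,R)\in{\mathscr R}$ with $g\subseteq R$, and none of these lies in ${\mathscr R}'$. An element arises from at most $r^2$ edges $g$, so the left-hand side is at least $cN^{r-2}|\Gamma\setminus\Gamma'|$.

We conclude that $|\Gamma\setminus\Gamma'|\le C|\Gamma'\setminus\Gamma|$. With \eqref{plus} this gives $d(\Gamma,\Gamma')\le Cw/n$, as required. \hfill$\Box$

\end{document}
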